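# SHARP THRESHOLDS FOR SEQUENTIAL BASIS LEARNING FROM COMPRESSIVE SAMPLES OF GAUSSIAN VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many noisy vectors are needed to learn a $k$-dimensional subspace of $\mathbb R^n$ when each vector is seen through $m$ linear measurements, chosen from the observations of earlier vectors. The vectors are Gaussian, the noise is white, and the signal-to-noise ratio along each direction of the subspace lies between $\theta$ and a fixed multiple of $\theta$. Let $k$ be fixed and $m(1+\theta)=o(n)$. We show that, in the limit of small failure probability, the minimax number of vectors for squared sine error $\varepsilon$ is asymptotic to

$$\frac{kn^2}{\kappa\,\theta^2}\Big[\log\frac nm+(1+\theta)\frac{1-\varepsilon}{\varepsilon}\Big],$$

provided that $\varepsilon$ is bounded away from one and is not exponentially small in $n$. Here $\kappa$ is an explicit function of $m$ and $k$. In particular, no adaptive design avoids the logarithmic search period. When $\theta=o(\log(n/m))$, we also locate, for each $j\le k$, an all-or-nothing threshold for finding $j$ basis vectors. A noisy power method attains these limits.

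**Index Terms**— subspace learning, adaptive compressed sensing, phase transitions

## 1. INTRODUCTION

We consider a stream of high-dimensional vectors that lie near an unknown low-dimensional subspace. Only a few linear measurements of each vector can be taken, and the goal is to find a basis. Azizyan and Singh [1] showed how to test from such measurements whether one vector has energy outside a known subspace. They proposed sequential basis learning as the next problem. In this paper we determine its cost, including the leading constant, when the energy of each vector is far below the order $n$ that their test requires.

Subspace learning from independent random projections was studied in [2, 3]. An adaptive design, which measures along the current estimate and along random directions, was proposed in [4]. The closest work is that of Saad-Falcon, Ancelin and Romberg [5], who treat one direction and two measurements per vector. For a large number $N$ of vectors, they place the optimal expected error between about $1/864$ and $12$ times $(1+\theta)n^2/(\theta^2N)$, and their upper bound allows non-white noise. They also show that non-adaptive designs lose a further power of $n$. A lower bound for a related subspace problem with one intensity measurement per round appears in [6].

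These results leave open the cost of getting started. Adaptive measurements help only when they are correlated with the subspace, and at first no such directions are known. The algorithm of [5] has a warm-up of order $(1+\theta)n^2\theta^{-2}\log n$, while the lower bound has no logarithm. A similar logarithm occurs for Oja's algorithm on uncompressed data [7], where ordinary principal component analysis avoids it. Logarithmic lower bounds are known for matrix-vector queries to a fixed matrix [8], and the start-up cost of ridge bandits is bounded up to logarithmic factors in [9]. To our knowledge, no earlier bound determines this cost for compressively sampled streams.

We show that the logarithm is necessary, and we compute its coefficient for every fixed rank and every $m$ with $m(1+\theta)=o(n)$. The same coefficient governs the later refinement of the estimate. One consequence concerns the distinction in [1] between detection and reconstruction. For weak signals, detecting a new direction takes fewer vectors, by a factor of order $\log(n/m)$, than finding anything correlated with it.

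## 2. MEASUREMENT MODEL AND ESTIMATOR

Let $\mathcal V$ be an unknown $k$-dimensional subspace of $\mathbb R^n$, with orthonormal basis $V\in\mathbb R^{n\times k}$ and projection $P_{\mathcal V}$. We observe

$$y_t=B_t(x_t+w_t),\qquad x_t\sim\mathcal N(0,\theta\Omega),\quad w_t\sim\mathcal N(0,I),\qquad t=1,\dots,N,$$

where all $x_t,w_t$ are independent. The matrix $\Omega$ is unknown and satisfies $P_{\mathcal V}\preceq\Omega\preceq c_0P_{\mathcal V}$. The numbers $k$, $\theta>0$ and $c_0\ge1$ are known. Write $\Sigma=I+\theta\Omega$.

A *procedure* chooses $B_t\in\mathbb R^{m\times n}$ as a measurable function of $y_1,\dots,y_{t-1}$ and a random seed. Thus the $m$ measurements of one vector are chosen together. As in [1], noise enters before compression, so only the row span of $B_t$ matters. The output is a subspace $\widehat{\mathcal V}$ of a prescribed dimension $j\le k$, and its error is

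$$\operatorname{err}(\widehat{\mathcal V})=\max\{\|(I-P_{\mathcal V})u\|^2:\ u\in\widehat{\mathcal V},\ \|u\|=1\}.$$

For $j=k$ this is the squared sine of the largest principal angle.

The vectors may also have arbitrary components in a known $r$-dimensional subspace $S\perp\mathcal V$. Our results then hold with $n-r$ in place of $n$. Indeed, measuring within $S^\perp$ removes these components, and when they vanish any $m$ measurements can be simulated from $m$ measurements within $S^\perp$.

Put $\ell=\min(m,j)$ and define

$$\kappa_j=\max_{0\le p\le1}\ \ell p\,\big(m+1-(\ell+1)p\big)=\begin{cases}m(m+1)/4,& m\le j,\\[2pt] j(m+1)^2/(4j+4),& j\le m\le 2j+1,\\[2pt] j(m-j),& m\ge 2j+1.\end{cases}\tag{1}$$

Note that $m/2\le\kappa_j\le jm$. Let $p$ be the maximizer and $\mu=\kappa_j/j$.

Our estimator is a noisy power method [10] whose design generalizes that of [4, 5]. It has a small step size $\eta$, and it maintains an orthonormal $U\in\mathbb R^{n\times j}$ and a level $\gamma$. It starts from the $U$ of Lemma 1 and $\gamma=c_1m/n$, with $c_1$ a large constant. It repeats the following stage until $\gamma\ge\gamma_\varepsilon:=(1-\varepsilon)/\varepsilon$, and then outputs the span of $U$.

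1. Compute an estimate $\widehat C$ of $C=U^T\Sigma U$ as in Lemma 2.
2. Take $T=\lceil\eta(1+(1+\theta)\gamma)n^2/(\mu\theta^2)\rceil$ new vectors. For each, draw independent uniformly random matrices $O\in\mathbb R^{j\times\ell}$ and $G\in\mathbb R^{n\times m}$ with orthonormal columns, subject to $U^TG=0$. With $K=\sqrt p\,[\,O\ \ 0\,]\in\mathbb R^{j\times m}$ and $D=\operatorname{diag}(\sqrt{1-p}\,I_\ell,I_{m-\ell})$, measure with $B$ and record $X$, where
$$B=K^T\widehat C^{-1/2}U^T+DG^T,\qquad X=GD(yy^T-I)K^T.$$
3. Multiply $\gamma$ by $1+\eta-\eta^{3/2}$, and replace $U$ by an orthonormal basis for the columns of
$$U'=U+\frac{\eta(n-j)}{\theta\mu T}\sum_{t=1}^TX_t\,\widehat C^{1/2}.$$

## 3. MAIN RESULTS

Throughout, $n\to\infty$ while $k$, $c_0$, $\delta\in(0,1)$ and $\varepsilon_0<1$ are fixed. The parameters $m,\theta,\varepsilon$ may depend on $n$, subject to

$$m(1+\theta)=o(n),\qquad \varepsilon\le\varepsilon_0,\qquad \log(1/\varepsilon)=o(n).\tag{2}$$

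We write $\lambda=\log(n/m)$. We first bound the cost of the estimator.

**Theorem 1.** *Assume (2), and fix $j\le k$ and $c>0$. For suitable $\eta,c_1$ and all large $n$, the estimator uses at most*

$$(1+c)\frac{jn^2}{\kappa_j\theta^2}\big[\lambda+(1+\theta)\gamma_\varepsilon\big]$$

*vectors, and for every $\mathcal V$ and $\Omega$ it has error at most $\varepsilon$ with probability at least $1-\delta$.*

Its initialization alone solves the detection problem.

**Corollary 1.** *Under (2), $O_\delta(n^2/(m\theta^2))$ non-adaptively measured vectors suffice to distinguish pure noise from the model above, with both error probabilities at most $\delta$.*

Our main result is the matching converse, which places no limit on computation or memory.

**Theorem 2.** *Assume (2). Let $\mathcal V$ be uniformly random and $\Omega=P_{\mathcal V}$. If a procedure outputs a $k$-dimensional subspace that has error at most $\varepsilon$ with probability at least $1-\delta$, then*

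$$N\ge(1-o(1))\frac{kn^2}{\kappa_k\theta^2}\big[\lambda+(1-\delta)(1+\theta)\gamma_\varepsilon\big].$$

Let $N^*(\varepsilon,\delta)$ be the least $N$ for which some procedure with $j=k$ has this guarantee for every $\mathcal V$ and $\Omega$. Theorems 1 and 2 give the following.

**Corollary 2.** *Under (2),*

$$1-\delta-o(1)\ \le\ N^*(\varepsilon,\delta)\Big/\Big(\frac{kn^2}{\kappa_k\theta^2}\big[\lambda+(1+\theta)\gamma_\varepsilon\big]\Big)\ \le\ 1+o(1).$$

*If $(1+\theta)\gamma_\varepsilon=o(\lambda)$, the ratio tends to one for each fixed $\delta$.*

For weak signals we can also say how much of the basis a given budget buys.

**Theorem 3.** *Let $m=o(n)$ and $\theta=o(\lambda)$. Fix $j\le k$ and $c\in(0,1)$, and put $N_j=jn^2\lambda/(\kappa_j\theta^2)$.*

*(a) If $N\ge(1+c)N_j$, some procedure outputs a $j$-dimensional subspace whose error tends to zero in probability, uniformly in $\mathcal V$ and $\Omega$.*

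*(b) If $N\le(1-c)N_j$, $\mathcal V$ is uniformly random and $\Omega=P_{\mathcal V}$, then the $j$-dimensional output of any procedure has error at least $1-(m/n)^{c/2}$ with probability tending to one.*

The converses compare accuracy with accumulated Fisher information, as in the van Trees inequality [11] and its use under information constraints [12]. The total Fisher information is too large to give the right constant, because part of it concerns directions that have already been measured many times. We discard this part by occasionally revealing the projection of $V$ onto the span just measured, a device related to random pinning [13]. We then follow a $k\times k$ matrix that adds the revealed overlap to the remaining information.

## 4. EXAMPLES

The table lists values of $\kappa_j$ from (1).

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $j=1$ | 1/2 | 9/8 | 2 | 3 | 4 |
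| $j=2$ | 1/2 | 3/2 | 8/3 | 25/6 | 6 |
| $j=3$ | 1/2 | 3/2 | 3 | 75/16 | 27/4 |

With $k=1$, $m=2$ and fixed $\theta$, recovery becomes possible at $\frac89n^2\theta^{-2}\log n$ vectors. The design in [5] corresponds to $p=1$, for which the objective in (1) equals $1$. The optimum $9/8$ is at $p=3/4$, so our first measurement is tilted away from the current estimate. No tilt is needed once $m\ge2j+1$.

Running $k$ optimal single-direction searches in succession costs $kN_1=(\kappa_k/\kappa_1)N_k$. This matches the joint threshold when $m=1$, but loses a factor approaching $k$ as $m$ grows.

## 5. CONCLUSION

In the Gaussian model under (2), the cost of sequential basis learning is the sum of a search term and a refinement term, with a common explicit constant. Our bounds on the refinement term differ by the factor $1-\delta$, which we have not removed for fixed $\delta$. We also leave open growing rank, the regime where $m\theta$ is of order $n$ or larger, and adaptation among the measurements of a single vector.

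## 6. PROOFS

For matrices, $\|\cdot\|$ is the operator norm. Implied constants may depend on $k,c_0,\varepsilon_0$ and on any subscripts shown. Notation introduced in one subsection is local to it.

### 6.1. Upper bounds

Write $\tan^2U=e/(1-e)$, where $e$ is the error of the span of $U$. We use two standard facts [14]. The sample covariance of $T'\ge d$ independent $\mathcal N(0,\Gamma)$ vectors in $\mathbb R^d$ has expected error $O(\|\Gamma\|\sqrt{d/T'})$. By the Davis–Kahan theorem, a symmetric perturbation $E$ moves a leading eigenspace by an angle whose sine is at most $2\|E\|$ divided by the eigengap.

**Lemma 1.** *For every integer $c_1$ large enough in terms of $\delta$, one can find $U$ with $\tan^2U\le n/(c_1m)$, with probability at least $1-\delta/2$, from $O_{c_1,\delta}(n^2/(m\theta^2))$ non-adaptively measured vectors.*

*Proof.* Let $d=4c_1m$, and let $Q\in\mathbb R^{n\times d}$ be uniformly random with orthonormal columns. The matrix $V^TQQ^TV$ has mean $(d/n)I$ and entries of variance $O(d/n^2)$. So with probability $1-O(1/d)$ its eigenvalues lie in $[d/(2n),2d/n]$. In that case $Q^T\Sigma Q$ has norm at most $2$ for large $n$. Its leading $k$-dimensional eigenspace is the range of $Q^TV$, with eigengap at least $\theta d/(2n)$.

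If $m\ge2$, split the columns of $Q$ into $O(c_1)$ groups of size at most $m/2$, and measure each pair of groups on $T'$ vectors. If $m=1$, measure each column and each sum of two columns on $T'$ vectors, and use polarization. Either way, we estimate $Q^T\Sigma Q$ with expected error $O_{c_1}(\sqrt{m/T'})$.

Take $T'$ to be a large multiple of $n^2/(m\theta^2)$, which exceeds $m$ by (2). The error is then at most $\theta d/(8n)$ with probability at least $1-\delta/4$. By Davis–Kahan, each unit $u$ in the estimated leading eigenspace satisfies $\|V^TQu\|^2\ge\frac34\cdot\frac d{2n}\ge c_1m/n$. Let $U$ be $Q$ times any $j$ orthonormal vectors of that eigenspace. ∎

*Proof of Corollary 1.* The same estimation bound holds when $\Sigma=I$. Declare a signal if the estimate of $Q^T\Sigma Q$ differs from $I$ by more than $\theta d/(4n)$. ∎

**Lemma 2.** *Given $U$, one measurement of each of $O(\sqrt n)$ vectors yields $\widehat C$ such that $C\preceq\widehat C\preceq(1+O(n^{-1/8}))C$ with probability $1-O(1/n)$.*

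*Proof.* Start from $C_0=(1+c_0\theta)I\succeq C$. Given $C_i\succeq C$, estimate $C_i^{-1/2}CC_i^{-1/2}\preceq I$ by polarization, using $\lceil\sqrt n\rceil$ vectors for each variance. By chi-square concentration, the error exceeds $n^{-1/8}$ with probability exponentially small in $n^{1/4}$. Add $n^{-1/8}I$ to the estimate and multiply on both sides by $C_i^{1/2}$. This gives $C_{i+1}$ with $C\preceq C_{i+1}\preceq C+2n^{-1/8}C_i$. Since $C\succeq I$ and $\theta\le n$, we may take $\widehat C=C_9$. If some $C_i$ is not positive definite, the estimator stops with an arbitrary output. ∎

**Proposition 1.** *Let $\eta$ be small and $n$ large. If $\tan^2U\le1/\gamma$ before a stage, then $\tan^2U\le(1-\eta+O(\eta^2))/\gamma$ after it, except with probability $O_\eta(1/n+1/(n\gamma))$. Here $\gamma$ is the level before the stage.*

*Proof.* Condition on $U$ and on a $\widehat C$ that satisfies Lemma 2. Put $\widetilde C=\widehat C^{-1/2}C\widehat C^{-1/2}$ and $\Psi=\theta(I-UU^T)\Omega U\widehat C^{-1/2}$. Since $K^TK+D^2=I$, the covariance $\Gamma$ of $y$ given $(O,G)$ satisfies

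$$\Gamma-I=K^T(\widetilde C-I)K+K^T\Psi^TGD+DG^T\Psi K+\theta DG^T\Omega GD.$$

In $\mathbb EX=\mathbb E[GD(\Gamma-I)K^T]$, the terms odd in $G$ vanish. Using $\mathbb EG_{ai}G_{bi'}=1_{\{i=i'\}}(I-UU^T)_{ab}/(n-j)$, we get

$$\mathbb EX=\frac{\Psi\,\mathbb E\big[K(D^2+\operatorname{tr}(D^2)I)K^T\big]}{n-j}=\frac{\mu\Psi}{n-j}.\tag{3}$$

The last step uses $\mathbb EOO^T=(\ell/j)I$ and $\operatorname{tr}D^2=m-\ell p$.

Let $\zeta=\|G^T(\theta\Omega)^{1/2}\|$. Since $\theta U^T\Omega U\preceq\widehat C$, we have $\|G^T\Psi\|\le\zeta$, so $\|\Gamma-I\|\le o(1)+2\zeta+\zeta^2$. For a unit vector $v$, each fixed $L^q$ norm of $\|G^Tv\|^2$ is $O(m/n)$. By (2), $\|\Gamma-I\|\to0$ in every $L^q$. The Gaussian fourth moment formula gives

$$\mathbb E[(yy^T-I)D^2(yy^T-I)\mid O,G]=\operatorname{tr}(D^2\Gamma)\Gamma+\Gamma D^2\Gamma+(\Gamma-I)D^2(\Gamma-I).$$

Also $\|X\|_F\le\|y\|\|Ky\|+\sqrt j$, and $\mathbb E[\|v^TX\|^2\mid O,G]=O(\|G^Tv\|^2(1+\|\Gamma\|^2))$. Hence

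$$\mathbb EX^TX=\mu(I+o(1)),\qquad\mathbb E\|X\|_F^4=O(m^2),\qquad\mathbb E\|v^TX\|^2=O(m/n).\tag{4}$$

Let $E=(\mu T)^{-1/2}\sum_t(X_t-\mathbb EX_t)$. By (4), $\mathbb EE^TE\preceq(1+o(1))I$ and $\mathbb E\|v^TE\|^2=O(1/n)$. Each entry of $\mu TE^TE$ is a double sum over times. Its diagonal terms are independent with variance $O(m^2)$. The terms for distinct unordered pairs are uncorrelated with second moment $O(m^2/n)$. So the entries of $E^TE$ have variance $O(1/T+1/n)$. By (2), $1/T=O_\eta(1/(n\gamma))$.

Let $V_1$ be an orthonormal basis for the range of $P_{\mathcal V}U$. Put $a=U^TV_1$, $A=a^Ta$ and $\Omega_1=V_1^T\Omega V_1\succeq I$. Then $Ua^{-T}=V_1+F$, where $P_{\mathcal V}F=0$ and $F^TF=A^{-1}-I\preceq I/\gamma$. By Chebyshev's inequality, outside an event of the stated probability,

$$\|E\|^2\le1+\eta,\qquad\|V_1^TE\|\le\eta^2\sqrt\gamma,\qquad\|F^TE\|\le\eta^2/\sqrt\gamma.\tag{5}$$

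By (3),

$$U'a^{-T}=V_1R+\eta(\Omega V_1-V_1\Omega_1)+F(I-\eta A\Omega_1)+EM,\tag{6}$$

where $R=I+\eta(I-A)\Omega_1$ and $M=\frac{\eta(n-j)}{\theta\sqrt{\mu T}}\widehat C^{1/2}a^{-T}$. We have $a^{-1}Ca^{-T}=A^{-1}+\theta\Omega_1\preceq(1+1/\gamma+\theta)\Omega_1$. The choice of $T$ therefore gives $M^TM\preceq(1+\eta)(\eta/\gamma)\Omega_1$.

Multiply (6) on the right by $R^{-1}$. The second term lies in $\mathcal V$ and is orthogonal to $V_1$. By (5), the component along $V_1$ is $I+O(\eta^2)$. Since $(I-\eta A\Omega_1)R^{-1}=I-\eta\Omega_1+O(\eta^2)$, the Gram matrix of the component outside $\mathcal V$ is at most

$$\gamma^{-1}\big(I-2\eta\Omega_1+\eta\Omega_1+O(\eta^2)I\big)\preceq\gamma^{-1}(1-\eta+O(\eta^2))I.$$

Comparing the two components proves the claim. ∎

*Proof of Theorem 1.* Let $\gamma_0,\gamma_1,\dots$ be the successive levels and $J$ the number of stages. For small $\eta$, Proposition 1 preserves the bound $\tan^2U\le1/\gamma_i$. The levels grow geometrically from $c_1m/n$, and $J=O_\eta(\log(n/\varepsilon))=o(n)$. So the total failure probability is at most $\delta/2+O_\eta(1/c_1)+o(1)$, which is below $\delta$ for large $c_1$.

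We have $\eta J\le(1+O(\sqrt\eta))(\lambda+\log\gamma_\varepsilon)+\eta$ and $\eta\sum_{i<J}\gamma_i\le(1+O(\sqrt\eta))\gamma_\varepsilon$. Also $\log\gamma_\varepsilon\le\eta\gamma_\varepsilon+\log(1/\eta)$. Before rounding, the stage lengths therefore sum to at most

$$(1+O(\sqrt\eta)+o(1))\frac{n^2}{\mu\theta^2}\big[\lambda+(1+\theta)\gamma_\varepsilon\big].$$

Initialization is of lower order because $\lambda\to\infty$. Rounding and Lemma 2 cost $O(J\sqrt n)$ vectors. This is also of lower order, since the last display exceeds $n\gamma_\varepsilon$ by (2). ∎

### 6.2. Lower bounds

Let $\Omega=P_{\mathcal V}$, and let $V$ be uniform among $n\times k$ matrices with orthonormal columns. We may assume that each $B_t$ has $m$ orthonormal rows. For a subspace $\mathcal U$ with projection $P$, define

$$Z=(I-P)V,\qquad A=V^TPV,\qquad\Lambda=(Z^TZ)^{-1}-I,$$

and let $\Pi$ be the projection onto $(\mathcal U+\mathcal V)^\perp$. The eigenvalues of $A$ and $\Lambda$ are squared cosines and squared cotangents of principal angles. Both matrices increase with $\mathcal U$, and $A\preceq\Lambda$ and $A\preceq I$.

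The first lemma shows that enlarging $\mathcal U$ can increase $\Lambda$ appreciably only by using up Fisher information. The divergence computation is of Stein–Haff type [15].

**Lemma 3.** *Fix $\mathcal U\subseteq\mathcal U'$ of dimensions $d\le d'$, and let $1\le\nu\le n-d'-k-1$. Let $L$ be smooth and positive on $\mathbb R^{n\times k}$. Suppose that $V$ has density proportional to $L$ with respect to the uniform law, and let $\nabla$ be the Euclidean gradient of $\log L$ at $V$. Then, with expectations conditional on $PV$,*

$$\mathbb E\big[\Lambda'+\nu^{-2}\nabla^T\Pi'\nabla\big]\preceq\Lambda+\nu^{-2}\mathbb E\big[\nabla^T\Pi\nabla\big]+\frac{2(d'-d)}\nu(I+\Lambda).$$

*Proof.* On the space of matrices $Z$ with columns in $\mathcal U^\perp$, put $Z'=(I-P')Z$, $R=Z^TZ$, $R'=Z'^TZ'$ and

$$F=ZR^{-1}-Z'R'^{-1}.$$

Since $Z^TZ'=R'$, we have $Z^TF=0$ and $F^TF=R'^{-1}-R^{-1}$.

Fix $\xi\in\mathbb R^k$. The differential of $ZR^{-1}\xi\xi^T$ is

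$$\big[dZ-ZR^{-1}Z^T\,dZ-ZR^{-1}\,dZ^T\,Z\big]R^{-1}\xi\xi^T.$$

As linear maps of $dZ$, the three terms have traces $n-d$, $-k$ and $-1$ times $\xi^TR^{-1}\xi$. The same computation applies to $Z'$, so

$$\operatorname{div}(F\xi\xi^T)=\xi^T\big[(n-d-k-1)R^{-1}-(n-d'-k-1)R'^{-1}\big]\xi.$$

Apply the divergence theorem to $\varphi(Z^TZ)L(PV+Z)F\xi\xi^T$, where $\varphi$ is a smooth bump near the positive definite matrix $I-A$. This is legitimate because the field is smooth outside a set of codimension $n-d'-k+1\ge3$, and it and its derivative are $O(1+\|R'^{-1}\|)$, which is locally integrable. It therefore belongs to $W^{1,1}$. The derivative of $\varphi$ contributes nothing, since $Z^TF=0$.

Given $PV$, the law of $Z$ has density proportional to $L(PV+Z)$ with respect to the rotation-invariant law on $\{Z^TZ=I-A\}$. Passing to polar coordinates and shrinking the bump gives, by dominated convergence,

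$$\mathbb E\langle F\xi,\nabla\xi\rangle=-\mathbb E\operatorname{div}(F\xi\xi^T)\ge\xi^T\big[\nu\,\mathbb E(\Lambda'-\Lambda)-(d'-d)(I+\Lambda)\big]\xi.$$

The columns of $F$ lie in $\mathcal U'+\mathcal V$ and are orthogonal to $\mathcal U+\mathcal V$. So they lie in the range of the projection $\Pi-\Pi'$, and

$$\|(\Pi-\Pi')\nabla\xi\|^2\ge2\nu\langle F\xi,\nabla\xi\rangle-\nu^2\|F\xi\|^2.$$

Take expectations and use $F^TF=\Lambda'-\Lambda$. ∎

The next lemma is the source of the constant $\kappa_j$. Define $\Sigma_0=I+\theta PVV^TP$ and $Y=\Sigma_0^{-1/2}PV$. The columns of $Y$ lie in $\mathcal U$, and

$$Y^TY=A(I+\theta A)^{-1}=\Lambda\big(I+(1+\theta)\Lambda\big)^{-1}.\tag{7}$$

**Lemma 4.** *Fix $V$, $\mathcal U$ and $B$. Put $W_0=BPV$, $W_1=BZ$, $W=W_0+W_1$ and $\zeta=\sqrt\theta\,\|W_1\|$. Let $g$ be the gradient in $V$ of the log-likelihood of $y\sim\mathcal N(0,I+\theta BVV^TB^T)$. Then $\mathbb Eg=0$ and*

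$$\mathbb E[g^T(I-P)g]=\theta^2W^T\Xi W$$

*for a matrix $\Xi$ with $0\preceq\Xi\preceq(m+1)I$. Moreover, if $M\succeq0$, $\|YMY^T\|\le1$ and $\operatorname{tr}(YMY^T)\le j$, then*

$$\operatorname{tr}(MW_0^T\Xi W_0)\le\kappa_j+O\big(m(\zeta+\zeta^2)\big).$$

*Proof.* Let $\Gamma=I+\theta WW^T$ and $Q=B(I-P)B^T\preceq I$. Differentiation gives $g=\theta B^T(\Gamma^{-1}yy^T\Gamma^{-1}-\Gamma^{-1})W$. By the Gaussian fourth moment formula, the first claims hold with

$$\Xi=\operatorname{tr}(Q\Gamma^{-1})\Gamma^{-1}+\Gamma^{-1}Q\Gamma^{-1}\preceq(m+1)\Gamma^{-1}.$$

Let $\Gamma_0=I+\theta W_0W_0^T=B\Sigma_0B^T$. For any $u$, the numbers $(u^T\Gamma u)^{1/2}$ and $(u^T\Gamma_0u)^{1/2}$ are at least $\|u\|$ and differ by at most $\zeta\|u\|$. So $T=\Gamma_0^{1/2}\Gamma^{-1}\Gamma_0^{1/2}$ has spectrum in $[(1+\zeta)^{-2},(1+\zeta)^2]$. With $\widetilde Q=\Gamma_0^{-1/2}Q\Gamma_0^{-1/2}\preceq I$,

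$$\Gamma_0^{1/2}\Xi\Gamma_0^{1/2}=\operatorname{tr}(\widetilde QT)T+T\widetilde QT\preceq\operatorname{tr}(\widetilde Q)I+\widetilde Q+O(m(\zeta+\zeta^2))I.$$

For $\zeta\le1$ this follows from $\|T-I\|\le3\zeta$. For $\zeta>1$ it holds because the left side is at most $(m+1)T$.

The matrix $\widetilde B=\Gamma_0^{-1/2}B\Sigma_0^{1/2}$ has orthonormal rows, so $\Phi=\widetilde B^T\widetilde B$ is a projection of rank $m$. We have $\Gamma_0^{-1/2}W_0=\widetilde BY$ and $\widetilde Q=\widetilde B(I-P)\widetilde B^T$. Up to the stated error term, $\operatorname{tr}(MW_0^T\Xi W_0)$ is thus at most

$$\operatorname{tr}\Big(YMY^T\big[\operatorname{tr}(\Phi(I-P))\,\Phi+\Phi(I-P)\Phi\big]\Big).$$

The matrix $YMY^T$ is a convex combination of projections $P_*\preceq P$ of rank at most $j$. By linearity it suffices to treat one such projection. Put $K=P_*\Phi P_*$. Replacing $I-P$ by the larger matrix $I-P_*$ bounds the expression by

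$$(m-\operatorname{tr}K)\operatorname{tr}K+\operatorname{tr}K-\operatorname{tr}K^2.$$

The matrix $K$ has eigenvalues in $[0,1]$ and rank at most $\ell$. Hence $\operatorname{tr}K=\ell p'$ for some $p'\in[0,1]$, and $\operatorname{tr}K^2\ge\ell p'^2$. By (1), the bound is at most $\kappa_j$. ∎

For positive definite $H\in\mathbb R^{k\times k}$, let $e_j(H)$ be the $j$th elementary symmetric polynomial of its eigenvalues. The function $f_j=e_j^{1/j}$ is increasing and homogeneous of degree one, and it is concave by the Marcus–Lopes inequality [16]. Let $M_j(H)$ be the gradient of $\log e_j$. Differentiating in an eigenbasis shows that $H^{1/2}M_j(H)H^{1/2}$ has eigenvalues in $[0,1]$ and trace $j$. In particular $M_k(H)=H^{-1}$.

**Proposition 2.** *Fix $\eta\in(0,1/4)$. Let $s\le N$ and $h>0$ depend on $n$, with*

$$\frac{1+\theta}s\to0,\qquad\frac{ms}{n\min(h,1)}\to0.$$

*Put $\nu=n-\lceil2s\rceil m-2k-1$ and $b=4m\theta^2N/(\eta\nu^2s)$. Suppose that $b\le\eta$ or $h\ge2b$. For any procedure there are a filtration $(\mathcal G_t)$, adapted matrices $H_0=hI,H_1,\dots,H_{N+1}\succ0$ and $\Delta_0,\dots,\Delta_N\succeq0$, and deterministic $\omega_t\ge0$ with $\sum_t\omega_t=o(1)$, such that:*

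*(a) $\mathbb E[H_{t+1}\mid\mathcal G_t]\preceq(1+\omega_t)H_t+\Delta_t$.*

*(b) With probability $1-o(1)$, $H_{N+1}\succeq(1-\eta)\Lambda(\widehat{\mathcal V})$.*

*(c) For each $j\le k$, with $M_t=M_j(H_t)$ and with probability $1-o(1)$,*

$$\sum_t\operatorname{tr}(M_t\Delta_t)\le(1+3\eta)\kappa_j\theta^2N/n^2.$$

*For $j=k$ this also holds with $M_t=H_t^{-1}+(1+\theta)I$.*

*Proof.* Before each observation, toss an independent coin with probability $q=s/N$ of heads. Start with $\mathcal U_0=\{0\}$. Obtain $\mathcal U_{t+1}$ from $\mathcal U_t$ by adding the row span of $B_{t+1}$ on heads, and nothing on tails. Finally set $\mathcal U_{N+1}=\mathcal U_N+\widehat{\mathcal V}$. The procedure does not see these objects.

Let $\mathcal G_t$ be generated by the seed, the observations and coins up to time $t$, and $P_tV$. Let $L_t$ be the likelihood of $y_1,\dots,y_t$, extended to all $V\in\mathbb R^{n\times k}$ through the covariance $I+\theta VV^T$. Let $\nabla_t$ be the gradient of $\log L_t$ at $V$, with $\nabla_{N+1}=\nabla_N$. Define

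$$H_t=\Lambda_t-bA_t+\nu^{-2}\,\mathbb E[\nabla_t^T\Pi_t\nabla_t\mid\mathcal G_t]+hI.$$

Once $\lceil2s\rceil$ heads have occurred, freeze $\mathcal U_t$ and $H_t$ and put $\Delta_t=0$. By Chebyshev's inequality this happens with probability at most $1/s$. Below we consider only steps taken before freezing.

Either assumption on $b$ gives

$$H_t\succeq(1-\eta)\Lambda_t+(h/2)I.\tag{8}$$

This proves (b). It also gives $I+\Lambda_t\preceq2H_t/\min(h,1)$.

Given $\mathcal G_t$, the law of $V$ is the conditional law in Lemma 3 with $L=L_t$, and $B_{t+1}$ is known. For $t<N$, three changes contribute to $\mathbb E[H_{t+1}-H_t\mid\mathcal G_t]$. We use the notation of Lemma 4 for $\mathcal U_t$ and $B_{t+1}$.

* By Lemma 3, changing $\mathcal U_t$ to $\mathcal U_{t+1}$ in the first and third terms contributes at most $(2qm/\nu)(I+\Lambda_t)\preceq\omega_tH_t$, where $\omega_t=4qm/(\nu\min(h,1))$.
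* On heads, $P_{t+1}-P_t\succeq(I-P_t)B_{t+1}^TB_{t+1}(I-P_t)$. So the second term contributes at most $-bq\,\mathbb E[W_1^TW_1\mid\mathcal G_t]$.
* The increment $g=\nabla_{t+1}-\nabla_t$ has mean zero given $V$, $\mathcal G_t$ and the new coin, and $\Pi_{t+1}\preceq I-P_t$. So it contributes at most $\theta^2\nu^{-2}\mathbb E[W^T\Xi W\mid\mathcal G_t]$.

Now $W^T\Xi W\preceq(1+\eta)W_0^T\Xi W_0+(4m/\eta)W_1^TW_1$. The terms in $W_1^TW_1$ cancel by the choice of $b$. This proves (a) for $t<N$ with

$$\Delta_t=(1+\eta)\theta^2\nu^{-2}\,\mathbb E[W_0^T\Xi W_0\mid\mathcal G_t].$$

For $t=N$, Lemma 3 gives (a) with $\Delta_N=0$ and $\omega_N=4k/(\nu\min(h,1))$. Since $\nu\sim n$, we have $\sum_t\omega_t=o(1)$.

For (c), we check that $M=(1-\eta)M_t$ meets the conditions of Lemma 4. For $M_t=M_j(H_t)$, this follows from $(1-\eta)Y^TY\preceq(1-\eta)\Lambda_t\preceq H_t$. For the other choice, (8) gives $M\preceq(\Lambda_t+\frac h2I)^{-1}+(1+\theta)I$. Then (7) gives $\|YMY^T\|\le1$, and the trace is at most $k$. In both cases

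$$\operatorname{tr}(M_t\Delta_t)\le\frac{1+\eta}{1-\eta}\cdot\frac{\theta^2}{\nu^2}\Big(\kappa_j+O(m)\,\mathbb E[\zeta_t+\zeta_t^2\mid\mathcal G_t]\Big).$$

By the second item above, $q\,\mathbb E\sum_t\zeta_t^2\le\theta\,\mathbb E\operatorname{tr}A_N\le\theta k$. Therefore

$$\frac1N\,\mathbb E\sum_t(\zeta_t+\zeta_t^2)\le\sqrt{\theta k/s}+\theta k/s\to0.$$

Since $m\le2\kappa_j$ and $(1+\eta)/(1-\eta)<1+3\eta$, Markov's inequality proves (c). ∎

We record one consequence. Put $\alpha_t=\operatorname{tr}(M_j(H_t)\Delta_t)/j$. By (a) and the properties of $f_j$,

$$\mathbb E[f_j(H_{t+1})\mid\mathcal G_t]\le(1+\omega_t+\alpha_t)f_j(H_t).$$

So $f_j(H_t)\exp(-\sum_{i<t}(\omega_i+\alpha_i))$ is a nonnegative supermartingale with initial value $O(h)$. By Markov's inequality, with probability $1-O(1/\lambda)$,

$$\log f_j(H_{N+1})\le\log(\lambda h)+\sum_t\alpha_t.\tag{9}$$

*Proof of Theorem 2.* Put $\chi=(1+\theta)\gamma_\varepsilon$ and $\tau=\kappa_k\theta^2N/(kn^2)$. Suppose the claim fails along a subsequence. Adding unused vectors, we may assume that for some $c\in(0,1)$,

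$$\tau\sim(1-c)\big(\lambda+(1-\delta)\chi\big).\tag{10}$$

Then $N/n\to\infty$ by (2). Fix a small $\eta$, and note that $b=O_\eta(\tau/s)$. Passing to a further subsequence, we are in one of two cases.

* If $\chi\le\lambda^2$, take $s=\lambda^3$ and $h=\lambda^4m/n$. Here $1+\theta=O(\lambda^2)$ and $b\to0$.
* If $\chi>\lambda^2$, put $\rho=n/(m(1+\theta))\to\infty$, and take $s=(1+\theta)\sqrt\rho$ and $h=2b+\rho^{-1/4}$. Here $b=O_\eta(\gamma_\varepsilon/\sqrt\rho)$.

In both cases Proposition 2 applies and $h=o(\gamma_\varepsilon)$.

Error at most $\varepsilon$ means $\Lambda(\widehat{\mathcal V})\succeq\gamma_\varepsilon I$. We claim that with probability at least $1-\delta-o(1)$,

$$H_{N+1}\succeq(1-\eta)\gamma_\varepsilon I\quad\text{and}\quad(1+\theta)\sum_t\operatorname{tr}\Delta_t\le k\beta,\tag{11}$$

where $\beta=(1+3\eta)\tau-\lambda+o(\tau)$ is deterministic. The first part is (b). For the second, take $j=k$. By (c),

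$$\sum_t\alpha_t+\frac{1+\theta}k\sum_t\operatorname{tr}\Delta_t\le(1+3\eta)\tau.$$

In the first case, (9) and the first part of (11) give $\sum_t\alpha_t\ge\lambda-O(\log\lambda)$. In the second case $\lambda=o(\tau)$, and it suffices that $\alpha_t\ge0$. This proves the claim. Since (11) has positive probability, $\beta\ge0$.

Let $\iota$ be the first $t\le N$ with $(1+\theta)\sum_{i\le t}\operatorname{tr}\Delta_i>k\beta$, or $N+1$ if there is none. This is a stopping time. Iterating (a) for the stopped process gives

$$\mathbb E\operatorname{tr}H_\iota\le(1+o(1))\,k\Big(h+\frac\beta{1+\theta}\Big).$$

On the event (11), $\iota=N+1$ and $\operatorname{tr}H_\iota\ge(1-\eta)k\gamma_\varepsilon$. Hence

$$\lambda+(1-\eta)(1-\delta)\chi\le(1+3\eta)\tau+o(\tau).$$

This contradicts (10) when $\eta$ is small. ∎

*Proof of Theorem 3.* The assumptions imply $m(1+\theta)=o(n)$. For fixed $\varepsilon$ we have $(1+\theta)\gamma_\varepsilon=o(\lambda)$. So part (a) follows from Theorem 1 by letting $\varepsilon$ and $\delta$ decrease slowly enough.

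For (b), we may assume $N=\lfloor(1-c)N_j\rfloor$. Proposition 2 applies with $\eta=c/8$, $s=\lambda^3$ and $h=\lambda^4m/n$, since $b=O_c(\lambda^{-2})$. Let $e$ be the error of the output. The $j$th largest eigenvalue of $\Lambda(\widehat{\mathcal V})$ is $(1-e)/e\ge1-e$, and $f_j(H)$ is at least the $j$th largest eigenvalue of $H$. By (9) and parts (b) and (c) of Proposition 2, with probability $1-o(1)$,

$$\log\big((1-\eta)(1-e)\big)\le-\lambda+5\log\lambda+(1+3\eta)(1-c)\lambda\le-\tfrac58c\lambda+5\log\lambda.$$

For large $n$ this gives $1-e\le(m/n)^{c/2}$. ∎
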